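# APPROXIMATE FIRST-ORDER EQUILIBRIA OF NONCONVEX GAMES: WHEN COMPLETENESS CAN REPLACE COMPACTNESS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider games with bounded, locally Lipschitz, possibly nonconvex costs on closed bounded convex subsets of Banach spaces. We determine which linear relations among the costs guarantee first-order $\varepsilon$-equilibria for every $\varepsilon>0$. Assuming that no player has only one strategy or a cost forced to vanish, there are exactly two cases. Either all strategy sets are compact, or the costs are fixed multiples of one function and the multipliers of the players with noncompact sets have the same sign. In particular, all two-person zero-sum games on a given pair of such sets have these equilibria if and only if one of the sets is compact. In superreflexive spaces the same classification holds for smooth costs. Existence is derived from a Caristi-type principle on the product of a complete metric space and a compact absolute neighbourhood retract, which needs no triangle inequality and no semicontinuity of the payoff.

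2020 *Mathematics Subject Classification*: 49J35, 49J40, 49J52, 58E30, 91A10.

*Key words and phrases*: Equilibrium problem, Ekeland's variational principle, Nonconvex games, Noncompact strategy sets, Caristi's theorem.

## 1. INTRODUCTION

Given a metric space $(Z,d)$ and a bifunction $f:Z\times Z\to\mathbb R$, the equilibrium problem asks for $\bar z\in Z$ such that

$$\text{(EP)}\qquad f(\bar z,z)\ge 0,\quad \forall z\in Z.$$

As in [2], we call $\bar z$ an *$\varepsilon$-equilibrium point* if $f(\bar z,z)\ge-\varepsilon d(\bar z,z)$ for all $z\in Z$. Ky Fan's inequality [11] solves (EP) by compactness and convexity. Oettli and Théra [17], Bianchi et al. [6] and Amini-Harandi et al. [2] extended Ekeland's principle [10] to bifunctions, obtaining $\varepsilon$-equilibrium points from completeness instead. They assume the triangle inequality $f(z,z'')\le f(z,z')+f(z',z'')$, which Castellani and Giuli [8] weakened to cyclic antimonotonicity. Nash and saddle point problems are among the main motivations for this theory. However, the bifunction of a saddle point problem satisfies these assumptions only if the players do not interact (Remark 2.1). It is therefore natural to ask for which games completeness can replace compactness.

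Let player $i=1,\dots,N$ choose $z_i$ in a nonempty closed convex subset $C_i$ of a real Banach space $X_i$, in order to minimize a locally Lipschitz cost $\varphi_i:\prod_jX_j\to\mathbb R$. Put $Z=\prod_iC_i$ and $d(z,z')=\sum_i\|z_i-z_i'\|$. With nonconvex costs, Nash equilibria may fail to exist even on a square, so we use the first-order bifunction

$$f(z,z')=\sum_{i=1}^N\varphi_i^\circ\big(z;(0,\dots,0,z_i'-z_i,0,\dots,0)\big).\tag{1.1}$$

Here
$$\varphi^\circ(z;v)=\limsup_{\zeta\to z,\ t\downarrow0}\frac{\varphi(\zeta+tv)-\varphi(\zeta)}t$$
is Clarke's derivative, which equals $\varphi'(z)v$ when $\varphi$ is $C^1$. A *first-order $\varepsilon$-equilibrium* of the game is an $\varepsilon$-equilibrium point of (1.1). Compactness of subsets of Banach spaces always refers to the norm topology.

The closest earlier results known to us are the following. Georgiev [12] obtained Nash equilibria of slightly perturbed games with one noncompact strategy set, for costs that are convex in the players' own variables. For unconstrained $C^1$ functionals, the saddle point and sandwich theorems give almost critical points when one of two complementary subspaces is finite dimensional, or under an additional weak continuity assumption [18, 19]. Lin and Sternfeld [16] showed that every noncompact closed convex subset of a Banach space has a Lipschitz self-map without approximate fixed points. In finite dimensions, Bernasconi and Castiglioni [4] and Bernasconi et al. [5] proved that first-order equilibria of zero-sum games are hard to compute. We use the theorem of [16] and adapt a device from [4, 5].

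In Section 2, we prove a Caristi-type principle for two opposing players. It yields first-order $\varepsilon$-equilibria of locally Lipschitz zero-sum games whose payoff is bounded below, provided the maximizer's set is compact. In Section 3, we construct games without such equilibria on arbitrary closed bounded convex sets. A zero-sum example exists whenever both sets are noncompact. A general two-person example exists whenever one set is noncompact and the other has at least two points. In Section 4, we combine these results into the classification for $N$ players (Theorem 4.1).

## 2. EXISTENCE RESULTS FOR EQUILIBRIA WITH ONE COMPACT SET

Let $C$ and $D$ be nonempty metric spaces, give $C\times D$ the sum metric, and let $\varphi:C\times D\to\mathbb R$. The saddle points of $\varphi$ are the solutions of (EP) for

$$g(z,z')=\varphi(x',y)-\varphi(x,y'),\qquad z=(x,y),\ z'=(x',y').\tag{2.1}$$

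The proof of [2, Theorem 2.1] iterates the multifunction $z\mapsto\{z':g(z,z')+\varepsilon d(z,z')\le0\}$. Without the triangle inequality its orbits may cycle. We avoid this by running a selection of the multifunction forward in $x$ and backward in $y$.

Recall that compact manifolds, finite polyhedra and compact convex subsets of Banach spaces are absolute neighbourhood retracts (ANRs). By the Lefschetz theorem, a continuous self-map of a compact ANR with nonzero Lefschetz number has a fixed point [13].

**Theorem 2.1.** *Let $C$ be a complete metric space, $D$ a compact metric ANR, and $\varphi:C\times D\to\mathbb R$ any function that is bounded below. Let $\varepsilon>0$ and let $T=(P,Q):C\times D\to C\times D$ be continuous. Assume that*

(i) *$Q$ is homotopic to the projection $(x,y)\mapsto y$;*

(ii) *$g(z,Tz)+\varepsilon d(z,Tz)\le0$ for all $z\in C\times D$.*

*Then $T$ has a fixed point.*

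*Proof.* Fix $x_0\in C$, $y_*\in D$ and $n\ge1$. For $(y_1,\dots,y_n)\in D^n$, put $y_{n+1}=y_*$ and define recursively $x_k=P(x_{k-1},y_k)$ for $1\le k\le n$. The map

$$\Theta(y_1,\dots,y_n)=\big(Q(x_1,y_2),\dots,Q(x_n,y_{n+1})\big)$$

is a continuous self-map of the compact ANR $D^n$. By (i), it is homotopic to the shift $(y_1,\dots,y_n)\mapsto(y_2,\dots,y_n,y_*)$, whose $n$-th iterate is constant. Thus $\Theta$ acts nilpotently on reduced rational homology, and its Lefschetz number is $1$. Hence $\Theta$ has a fixed point.

Now let $n\to\infty$. By compactness of $D$, a diagonal argument and continuity of $T$, we obtain infinite sequences with

$$x_k=P(x_{k-1},y_k),\qquad y_k=Q(x_k,y_{k+1}),\qquad\forall k\ge1.$$

Putting $y_0=Q(x_0,y_1)$, we have

$$T(x_k,y_{k+1})=(x_{k+1},y_k),\qquad\forall k\ge0.\tag{2.2}$$

At the point $(x_k,y_{k+1})$, assumption (ii) becomes

$$\varepsilon\big[d(x_k,x_{k+1})+d(y_k,y_{k+1})\big]\le\varphi(x_k,y_k)-\varphi(x_{k+1},y_{k+1}).$$

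Since $\varphi$ is bounded below, summation shows that $\{(x_k,y_k)\}$ is Cauchy. By (2.2), its limit is a fixed point of $T$. ∎

**Remark 2.1.** When $D$ is a point, Theorem 2.1 is Caristi's theorem [7] in its version for continuous maps. In general $g$ does not satisfy the hypotheses of [2, 6, 8, 17]. Indeed, $g$ is antisymmetric, so either the triangle inequality or cyclic antimonotonicity forces $g(z,z')=g(z_0,z')-g(z_0,z)$ for any fixed $z_0$. Taking $y'=y$ shows that $\varphi(x',y)-\varphi(x,y)$ does not depend on $y$. Thus $\varphi$ is the sum of a function of $x$ and a function of $y$.

Condition (i) holds automatically when $D$ is convex. The next example shows that it is needed in general.

**Example 2.1.** Let $C=D=\{0,1\}$, $\varphi(x,y)=1-|x-y|$ and $T(x,y)=(1-y,x)$. Then $g(z,Tz)=-1$ and $d(z,Tz)=1$ for all $z$. So (ii) holds with $\varepsilon=1$, and $T$ has no fixed point.

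We shall use the following rules for locally Lipschitz functions [9, Chapter 2].

- The function $h^\circ(z;v)$ is upper semicontinuous in $(z,v)$ and sublinear in $v$. It is $L$-Lipschitz in $v$ if $h$ is $L$-Lipschitz near $z$.
- If $h=\Gamma(h_1,\dots,h_s)$ with $\Gamma$ of class $C^1$, then $h^\circ(z;v)\le\sum_j(c_jh_j)^\circ(z;v)$, where $c_j$ is the constant $\partial_j\Gamma(h_1(z),\dots,h_s(z))$.
- If $\pi$ is continuous and affine, then $(h\circ\pi)^\circ(z;z'-z)\le h^\circ(\pi z;\pi z'-\pi z)$.
- If $h$ is convex and $c\in\mathbb R$, then $(ch)^\circ(z;v)=\max\{c\langle\xi,v\rangle:\xi\in\partial h(z)\}$.

**Theorem 2.2.** *Let $C\subseteq X$ and $D\subseteq Y$ be nonempty closed convex subsets of Banach spaces, with $D$ compact. Let $\varphi:X\times Y\to\mathbb R$ be locally Lipschitz and bounded below on $C\times D$. Then the game with costs $(\varphi,-\varphi)$ has a first-order $\varepsilon$-equilibrium for every $\varepsilon>0$.*

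*Proof.* Suppose that there is none for some $\varepsilon>0$. Then the open sets

$$\{z:f(z,z')+\varepsilon d(z,z')<0\},\qquad z'\in Z=C\times D,$$

cover $Z$. Average the points $z'$ with a locally finite partition of unity subordinate to this cover. Since $f(z,\cdot)+\varepsilon d(z,\cdot)$ is convex, we obtain a continuous map $S:Z\to Z$ with

$$f(z,Sz)+\varepsilon d(z,Sz)<0,\qquad\forall z\in Z.$$

Put $T_tz=z+t(Sz-z)$. Since $S$ is continuous and $\varphi$ is locally Lipschitz,

$$\limsup_{z\to z_0,\ t\downarrow0}\frac{g(z,T_tz)}t\le f(z_0,Sz_0).$$

Hence each $z_0$ has an open neighbourhood $U(z_0)$ and a number $t(z_0)\in(0,1]$ such that

$$g(z,T_tz)+\varepsilon d(z,T_tz)<0,\qquad\forall z\in U(z_0),\ 0<t\le t(z_0).\tag{2.3}$$

Average the numbers $t(z_0)$ with a locally finite partition of unity subordinate to $\{U(z_0)\}$. This gives a continuous $\tau:Z\to(0,1]$ such that each $z$ lies in some $U(z_0)$ with $\tau(z)\le t(z_0)$. By Theorem 2.1, the map $z\mapsto T_{\tau(z)}z$ has a fixed point. At that point (2.3) reads $0<0$, a contradiction. ∎

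**Remark 2.2.** Since $f(\cdot,z')$ is upper semicontinuous, every cluster point of a sequence of first-order $\varepsilon_n$-equilibria with $\varepsilon_n\to0$ solves (EP) for (1.1).

## 3. GAMES WITHOUT EQUILIBRIA ON NONCOMPACT SETS

We first construct games in a sequence space and then transfer them to the given strategy sets. Throughout this section, $E=\ell^p$ with $2\le p\le\infty$, and

$$\Delta=\Big\{u\in E:u_i\ge0,\ \sum_iu_i\le1\Big\},\qquad\Delta_\delta=\{u\in E:\operatorname{dist}(u,\Delta)<\delta\}.$$

The set $\Delta$ is closed, convex and noncompact, and has diameter at most $2$. Powers of $E$ carry the maximum norm.

We say that a map is *of class $C^{1,1}$* if it has a Fréchet derivative which is Lipschitz on bounded sets. A map on a power of $E$ is *admissible* if it is Lipschitz on bounded sets and, when $p<\infty$, of class $C^{1,1}$.

For nonempty convex $A\subseteq E$, the convex function $\operatorname{dist}(\cdot,A)^2$ is admissible. Indeed, for $p<\infty$ we have [3]
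$$\|u+h\|^2+\|u-h\|^2\le2\|u\|^2+2(p-1)\|h\|^2.$$
So the second differences of $\operatorname{dist}(\cdot,A)^2$ lie between $0$ and $2(p-1)\|h\|^2$. It therefore has a Lipschitz derivative, with a constant depending only on $p$.

Write $\varrho=\operatorname{dist}(\cdot,\Delta)^2$ and $q=\frac12\|\cdot\|^2$. By convexity,

$$\varrho^\circ(u;w-u)\le-\varrho(u),\qquad\forall u\in E,\ w\in\Delta.\tag{3.1}$$

Every $\xi\in\partial q(u)$ satisfies $\|\xi\|=\|u\|$ and $\langle\xi,u\rangle=\|u\|^2$. Hence, for all $M\in\mathbb R$,

$$(Mq)^\circ(u;-u)=-M\|u\|^2,\qquad(Mq)^\circ(u;h)\le|M|\,\|u\|\,\|h\|.\tag{3.2}$$

The first lemma uses the shifted grids familiar from dimension theory.

**Lemma 3.1.** *For every $\delta>0$, there are $r\in(0,\delta]$ and finitely many families $\mathcal A_1,\dots,\mathcal A_m$ of nonempty convex subsets of $\Delta$ such that the families together cover $\Delta$, each member has diameter at most $\delta$, and distinct members of one family are at distance at least $r$.*

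*Proof.* Choose $m\ge2$ with $2/\sqrt m\le\delta$, and put $r=m^{-2}$. For $1\le j\le m$, let $O_j$ be the union of the open intervals of length $r$ centred at the points $(lm+j)r$, $l=1,2,\dots$. The components of $[0,\infty)\setminus O_j$ are intervals of length at most $2/m$, at mutual distance at least $r$.

Let $\mathcal A_j$ consist of the nonempty sets $\Delta\cap\prod_iI_i$, where each $I_i$ is such a component. Distinct members are at distance at least $r$. Two points $u,u'$ of one member satisfy

$$\|u-u'\|\le\|u-u'\|_2\le\big(\|u-u'\|_1\|u-u'\|_\infty\big)^{1/2}\le2/\sqrt m.$$

The sets $O_j$ are disjoint subsets of $(1/m,\infty)$, and a point $u\in\Delta$ has fewer than $m$ coordinates exceeding $1/m$. Therefore some $O_j$ contains no coordinate of $u$, and $u$ lies in a member of $\mathcal A_j$. ∎

By Ekeland's principle, a single bounded Lipschitz function cannot have feasible directions of uniform descent at every point of $\Delta$. The next lemma shows that two functions can share this task, with a common direction wherever both are in use.

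**Lemma 3.2.** *There are numbers $a>0$ and $\delta_0\in(0,\frac1{20}]$, a map $w:\Delta_{\delta_0}\to\Delta$, and bounded, Lipschitz, admissible maps*

$$F:E\to E^*,\qquad H_0,H_1,k_0,k_1:E\to[0,1],\qquad k_0+k_1=1,$$

*such that for all $u\in\Delta_{\delta_0}$, with $v(u)=w(u)-u$,*

(i) *$\langle F(u),v(u)\rangle\le-1$;*

(ii) *$H_l^\circ(u;v(u))\le-a$ whenever $k_l(u)>0$, for $l=0,1$.*

*Proof.* By the Lin–Sternfeld theorem [16], there are $c>0$ and a Lipschitz map $R:\Delta\to\Delta$ with $\|Ru-u\|\ge c$ for all $u$. Apply Lemma 3.1 with $\delta\le1$ so small that $2(1+\operatorname{Lip}R)\delta\le c/2$, and put $\delta_0=r/20$. For $u\in\Delta_{\delta_0}$, choose $\bar u\in\Delta$ with $\|u-\bar u\|<\delta_0$ and set $w(u)=R\bar u$. Then $\|v(u)\|\le3$.

For each member $A$ of the cover, choose $u_A\in A$ and $\xi_A\in E^*$ with
$$\|\xi_A\|=2/c,\qquad\langle\xi_A,Ru_A-u_A\rangle\le-2.$$
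If $u\in\Delta_{\delta_0}$ and $\operatorname{dist}(u,A)\le5\delta_0$, then both $u$ and $\bar u$ are within $2\delta$ of $u_A$. Thus $\|v(u)-(Ru_A-u_A)\|\le c/2$, and

$$-6/c\le\langle\xi_A,v(u)\rangle\le-1.\tag{3.3}$$

For $s=1,2,3$, let $\chi_{A,s}:E\to[0,1]$ equal $1$ where $\operatorname{dist}(\cdot,A)\le(2s-1)\delta_0$ and $0$ where $\operatorname{dist}(\cdot,A)\ge2s\delta_0$. We obtain it by composing $\operatorname{dist}(\cdot,A)^2$ with a smooth function that does not depend on $A$. Define

$$g_j=\sum_{A\in\mathcal A_j}\chi_{A,1},\qquad\tilde g_j=\sum_{A\in\mathcal A_j}\chi_{A,2},\qquad h_j(u)=\sum_{A\in\mathcal A_j}\chi_{A,3}(u)\langle\xi_A,u\rangle,$$

$$F(u)=\sum_{j=1}^m\sum_{A\in\mathcal A_j}\chi_{A,1}(u)\,\xi_A.$$

Within one family the supports are at least $8\delta_0$ apart, and all bounds are uniform in $A$. So these maps are bounded, Lipschitz and admissible. Since $\sum_jg_j\ge1$ on $\Delta_{\delta_0}$, (3.3) gives (i). Note also that $g_j(u)>0$ implies $\tilde g_j(u)=1$. Moreover, if $u\in\Delta_{\delta_0}$ and $\tilde g_j(u)>0$, then $h_j$ coincides near $u$ with a functional $\xi_A$ satisfying (3.3).

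We now merge $h_1,\dots,h_m$ into two functions. For a sufficiently small $\theta>0$, there are smooth $1$-periodic functions $\sigma_0,\sigma_1,\omega$ such that

- $\sigma_0'(t)=1$ if $\operatorname{dist}(t,\mathbb Z)\ge\theta$;
- $\sigma_1'(t)=1$ if $\operatorname{dist}(t,\mathbb Z)\le2\theta$, and $\sigma_1'\ge-c/(24m)$ everywhere;
- $0\le\omega\le1$, with $\omega(t)=1$ if $\operatorname{dist}(t,\mathbb Z)\le\theta$ and $\omega(t)=0$ if $\operatorname{dist}(t,\mathbb Z)\ge2\theta$.

Take a smooth $\alpha:\mathbb R\to[0,1]$ vanishing on $(-\infty,\frac12]$, with $\alpha(1)=1$. For a large $\nu$, put

$$H_0=\frac1\nu\sum_jg_j\,\sigma_0(\nu h_j),\qquad H_1=\frac1\nu\sum_j\tilde g_j\,\sigma_1(\nu h_j),$$

$$k_0=\prod_j\big(1-\alpha(\tilde g_j)\,\omega(\nu h_j)\big),\qquad k_1=1-k_0.$$

Fix $u\in\Delta_{\delta_0}$. For the indices $j$ with $\tilde g_j(u)>0$, let $e_j=h_j'(u)v(u)\in[-6/c,-1]$. Summing over these indices, the chain rule gives

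$$H_0^\circ(u;v(u))\le\sum_jg_j(u)\,\sigma_0'(\nu h_j(u))\,e_j+\frac B\nu,$$

$$H_1^\circ(u;v(u))\le\sum_j\tilde g_j(u)\,\sigma_1'(\nu h_j(u))\,e_j+\frac B\nu,$$

where $B$ does not depend on $u$ or $\nu$.

Suppose that $k_0(u)>0$. Every $j$ with $g_j(u)>0$ then has $\omega(\nu h_j(u))<1$, so $\sigma_0'(\nu h_j(u))=1$. Hence the first sum is at most $-1$.

Suppose that $k_1(u)>0$. Some $j$ then has $\tilde g_j(u)>\frac12$ and $\sigma_1'(\nu h_j(u))=1$. Its term in the second sum is at most $-\frac12$, and every other term is at most $1/(4m)$. Hence the second sum is at most $-\frac14$.

Fix $\nu>8B$. Both $H_l$ are bounded, so an increasing affine change of their values brings them into $[0,1]$. This proves (ii) for some $a>0$. ∎

The last lemma carries the construction to arbitrary strategy sets.

**Lemma 3.3.** *Let $C$ be a noncompact closed bounded convex subset of a Banach space $X$, and let $p=\infty$. For every $s\ge1$, there is a continuous affine map $\pi:X\to E^s$ with $\Delta^s\subseteq\pi(C)$. If $X$ is superreflexive, the same holds for all $p\ge p_0$, where $p_0<\infty$ does not depend on $s$.*

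*Proof.* It suffices to treat $s=1$. For general $s$, split the coordinates into $s$ infinite sets and multiply $\pi$ by $s$.

We use the following criterion [1, Theorem 1.5.6]. A bounded set at positive distance from $0$ contains a basic sequence if its weak closure contains $0$ or is not weakly compact.

Choose a uniformly separated sequence in $C$. If it has a weakly convergent subsequence, pass to that subsequence and let $x_0\in C$ be its limit. Otherwise let $x_0$ be its first term; in this case the sequence is not relatively weakly compact. After discarding at most one term, the criterion gives points $x_j\in C$ such that $\{x_j-x_0\}_{j\ge1}$ is basic, with norms bounded above and away from zero. By the Hahn–Banach theorem, there is a bounded sequence $\{x_i^*\}$ in $X^*$ with $\langle x_i^*,x_j-x_0\rangle=\delta_{ij}$. Define
$$\pi(x)=(\langle x_i^*,x-x_0\rangle)_i\in\ell^\infty.$$
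For $u\in\Delta$, the point $x_0+\sum_ju_j(x_j-x_0)$ belongs to $C$ and is mapped to $u$.

Now let $X$, and hence $X^*$, be superreflexive. Passing to a subsequence, we may assume that $\{x_i^*\}$ converges weakly. Its limit annihilates every $x_j-x_0$, so we may subtract it. Then $\{x_i^*\}$ is weakly null and bounded away from zero, and after passing to a further subsequence it is basic. By James's theorem [15], such a sequence in a superreflexive space satisfies $\|\sum t_ix_i^*\|\le B\|t\|_\beta$ for some $B>0$ and $\beta\in(1,2]$. By duality, $\pi$ is continuous into $\ell^p$ for every $p\ge\beta/(\beta-1)$. ∎

In the rest of the section we use the maps of Lemma 3.2 and write
$$G(x,y)=\langle F(x),x-y\rangle,\qquad x,y\in E.$$
We fix $L\ge1$ which bounds $\|F\|$, is a Lipschitz constant of $F$, $H_l$ and $k_l$, and is a Lipschitz constant of $G$ in each variable on $\Delta_{\delta_0}\times\Delta_{\delta_0}$. The set $\Delta_{\delta_0}$ has diameter at most $3$.

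**Theorem 3.1.** *Let $C\subseteq X$ and $D\subseteq Y$ be closed bounded convex subsets of Banach spaces. Assume that $C$ is noncompact and that $D$ has at least two points. Then there are costs $\varphi_1,\varphi_2$, Lipschitz on bounded sets, and $\eta>0$ such that*

$$\inf_{z'\in C\times D}f(z,z')\le-\eta,\qquad\forall z\in C\times D.\tag{3.4}$$

*If $X$ is superreflexive, the costs can be chosen of class $C^{1,1}$.*

*Proof.* Take $\pi:X\to E$ from Lemma 3.3, with $p<\infty$ in the superreflexive case. Take a continuous affine $\tau:Y\to\mathbb R$ with $[0,1]\subseteq\tau(D)$. Define

$$\psi_1(u,t)=(1-t)H_0(u)+tH_1(u)+\Lambda\varrho(u),\qquad\psi_2(u,t)=\tfrac12(t-k_1(u))^2,$$

and $\varphi_i(x,y)=\psi_i(\pi x,\tau y)$. Let $(u,t)\in\pi(C)\times\tau(D)$ and put $b=a/(12L)$. There are three cases.

*Case 1.* $|t-k_1(u)|\ge b$. Then $\psi_2^\circ\big((u,t);(0,k_1(u)-t)\big)\le-b^2$.

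*Case 2.* $|t-k_1(u)|<b$ and $u\in\Delta_{\delta_0}$. The coefficients $1-t$ and $t$ differ from $k_0(u)$ and $k_1(u)$ by less than $b$. By (3.1) and Lemma 3.2(ii),

$$\psi_1^\circ\big((u,t);(w(u)-u,0)\big)\le-a+6Lb=-a/2.$$

*Case 3.* $u\notin\Delta_{\delta_0}$. By (3.1), $\psi_1^\circ\big((u,t);(-u,0)\big)\le B-\Lambda\delta_0^2$. Here $B$ is independent of $\Lambda$ and $(u,t)$, since $\pi(C)\times\tau(D)$ is bounded. Choose $\Lambda>0$ so that this is at most $-1$.

In each case, one player moves toward a point of $\Delta\subseteq\pi(C)$ or of $[0,1]\subseteq\tau(D)$. The chain rule for affine maps gives (3.4). ∎

Thus, without convexity of the costs, a single noncompact strategy set can prevent existence even when the other player only chooses a number in $[0,1]$.

For zero-sum games we need one more device, taken from [4, 5]. The players play many copies of a game of the form $G(x,y)+Mq(x-y)$, with $M$ running through an arithmetic progression. In those papers the underlying variational inequality has solutions, and the device produces hard instances. Here Lemma 3.2(i) excludes solutions. As a result, whenever the copies are nearly in equilibrium, their average has a value close to zero and a derivative in the parameter bounded away from zero.

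**Theorem 3.2.** *Let $C\subseteq X$ and $D\subseteq Y$ be noncompact closed bounded convex subsets of Banach spaces. Then there are $\varphi:X\times Y\to\mathbb R$, Lipschitz on bounded sets, and $\eta>0$ such that the game with costs $(\varphi,-\varphi)$ satisfies (3.4). If $X$ and $Y$ are superreflexive, $\varphi$ can be chosen of class $C^{1,1}$.*

*Proof.* Take $p=\infty$ or, in the superreflexive case, a finite $p$ for which Lemma 3.3 applies to both sets. Put

$$b=\frac1{288L^2},\qquad b'=50L^2,\qquad\epsilon_n=\frac{20L^2}n\sum_{s=1}^{n+1}\frac1s.$$

Fix $\kappa>0$ and $n\ge1$ such that

$$6L(\kappa b'+\epsilon_n)\le ab/2.\tag{3.5}$$

*Step 1: the model game.* The minimizer controls $\mathbf x=(u,(x_{li}))\in E^{2n+3}$ and the maximizer controls $\mathbf y=(y_{li})\in E^{2n+2}$, where $l\in\{0,1\}$ and $0\le i\le n$. We call these components *blocks*. Define the admissible functions

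$$S_l=\frac1n\sum_{i=0}^n\Big[G(x_{li},y_{li})+\big(nH_l(u)-i\big)\,q(x_{li}-y_{li})\Big],\qquad\Phi=\sum_{l=0}^1\big(k_l(u)+\kappa\big)S_l.$$

At a point $\mathbf z=(\mathbf x,\mathbf y)$, the *rate* of a target $\mathbf x'$ of the minimizer is $\Phi^\circ(\mathbf z;(\mathbf x'-\mathbf x,0))$. The rate of a target $\mathbf y'$ of the maximizer is $(-\Phi)^\circ(\mathbf z;(0,\mathbf y'-\mathbf y))$.

Choose $\eta\in(0,ab/2)$ such that
$$\eta':=\frac{2n\eta}\kappa\le\frac1{6(L+n)}.$$
Let $L_\Phi$ be a Lipschitz constant of $\Phi$ on $(\Delta_{\delta_0})^{4n+5}$, and choose $\delta\in(0,\delta_0]$ with $L_\Phi\delta\le\eta$.

We claim that *if all blocks of $\mathbf z$ lie in $\Delta_\delta$, then some target with all its blocks in $\Delta$ has rate less than $-\eta$.* Suppose not. By the choice of $\delta$, every target with blocks in $\Delta_\delta$ then has rate at least $-2\eta$. In particular, this holds for every target obtained by replacing a single block by a point of $\Delta_\delta$. Steps 2 and 3 derive a contradiction.

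*Step 2: estimates for one pair of blocks.* Fix $l$ and $i$, and write
$$x=x_{li},\qquad y=y_{li},\qquad M=nH_l(u)-i,\qquad\rho=\|x-y\|.$$
Then $|M|\le n$ and $\rho\le3$. Consider the three replacements $x\to y$, $y\to x$ and $y\to w(y)$. By Lemma 3.2(i), $\langle F(x),v(y)\rangle\le-1+3L\rho$. Together with (3.2), this shows that their rates, divided by $(k_l(u)+\kappa)/n$, are at most

$$L\rho-M\rho^2,\qquad L\rho+M\rho^2,\qquad-1+3(L+|M|)\rho,$$

respectively. So each of these three numbers is at least $-\eta'$. Since $\eta'\le\frac12$, the third gives

$$\rho\ge\frac1{6(L+|M|)}\ge\eta'.\tag{3.6}$$

The first two then give $|M|\rho^2\le L\rho+\eta'\le2L\rho$. Hence $|M|\rho\le2L$, and

$$\rho\le\frac{5L}{1+|M|},\qquad|G(x,y)+Mq(x-y)|\le2L\rho\le\frac{10L^2}{1+|M|}.\tag{3.7}$$

*Step 3: the block $u$.* For fixed $l$, the numbers $M=nH_l(u)-i$ form a progression with step $1$. At least one of them has $|M|\le1$. For each integer $s\ge0$, at most two have $s\le|M|<s+1$. Therefore (3.6) and (3.7) yield

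$$b\le\lambda_l:=\sum_{i=0}^nq(x_{li}-y_{li})\le b',\qquad|S_l|\le\epsilon_n.$$

Observe that $\lambda_l$ is the partial derivative of $S_l$ with respect to $H_l$. By the chain rule, Lemma 3.2(ii) and (3.5), the rate of the replacement $u\to w(u)$ is at most

$$\sum_{l=0}^1\Big[\big(k_l(u)+\kappa\big)\lambda_l\,H_l^\circ(u;v(u))+3L|S_l|\Big]\le-ab+6L(\kappa b'+\epsilon_n)\le-\frac{ab}2.$$

On the other hand, (3.5) gives $\kappa<ab/2$, and $\eta'<1$ gives $2\eta<\kappa$. So this rate is less than $-2\eta$. The contradiction proves the claim.

*Step 4: transfer to $C\times D$.* By Lemma 3.3, choose continuous affine maps $\pi:X\to E^{2n+3}$ and $\pi':Y\to E^{2n+2}$ with $\Delta^{2n+3}\subseteq\pi(C)$ and $\Delta^{2n+2}\subseteq\pi'(D)$. Define

$$\Psi=\Phi+\Lambda\Big(\varrho(u)+\sum_{l,i}\varrho(x_{li})-\sum_{l,i}\varrho(y_{li})\Big),\qquad\varphi=\Psi\circ(\pi\times\pi').$$

Consider a target of either player with all its blocks in $\Delta$. By (3.1), passing from $\Phi$ to $\Psi$ lowers its rate by at least $\Lambda$ times the sum of $\varrho$ over that player's current blocks.

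Let $\mathbf z\in\pi(C)\times\pi'(D)$. If all its blocks lie in $\Delta_\delta$, the claim provides such a target whose rate for $\Psi$ is less than $-\eta$. Otherwise, the owner of a block outside $\Delta_\delta$ chooses the target $0$. Its rate is at most $B-\Lambda\delta^2$, where $B$ is independent of $\Lambda$ and $\mathbf z$ because $\pi(C)\times\pi'(D)$ is bounded. For large $\Lambda$, this is also less than $-\eta$.

In both cases the target belongs to $\pi(C)$ or $\pi'(D)$, so the chain rule for affine maps gives (3.4). Finally, $\Psi$ is admissible, which gives the stated regularity of $\varphi$. ∎

## 4. EQUILIBRIA OF $N$-PERSON GAMES

Let $V$ be a linear subspace of $\mathbb R^N$. We say that a game is *of type $V$* if $(\varphi_1(z),\dots,\varphi_N(z))\in V$ for all $z$. General games, zero-sum games and games of common interest correspond, respectively, to $\mathbb R^N$, to $\{t:\sum_it_i=0\}$ and to $\mathbb R(1,\dots,1)$.

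**Theorem 4.1.** *For $i=1,\dots,N$, let $C_i$ be a closed bounded convex subset of a Banach space $X_i$, with at least two points. Let $V$ be a linear subspace of $\mathbb R^N$ contained in no coordinate hyperplane. The following statements are equivalent.*

(i) *Every game of type $V$ whose costs are locally Lipschitz and bounded on $Z$ has a first-order $\varepsilon$-equilibrium for every $\varepsilon>0$.*

(ii) *Every game of type $V$ whose costs are Lipschitz on bounded sets satisfies $\sup_{z\in Z}\inf_{z'\in Z}f(z,z')=0$.*

(iii) *Either all the $C_i$ are compact, or $V=\mathbb R\mu$ for some $\mu\in\mathbb R^N$ and the numbers $\mu_i$ for which $C_i$ is noncompact all have the same sign.*

*If $X_i$ is superreflexive whenever $C_i$ is noncompact, the equivalence remains true when* (i) *and* (ii) *are restricted to costs of class $C^{1,1}$.*

*Proof.* (i)⇒(ii). This follows because $Z$ is bounded and $f(z,z)=0$.

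(iii)⇒(i). The bifunction (1.1) is upper semicontinuous in its first variable, convex in its second, and zero on the diagonal. If $Z$ is compact, Ky Fan's inequality [11] therefore gives a solution of (EP).

Otherwise $\varphi_i=\mu_i\varphi$ for a single function $\varphi$, and no $\mu_i$ vanishes. Changing the signs of $\mu$ and $\varphi$ if necessary, we may assume that $\mu_i>0$ whenever $C_i$ is noncompact. Apply Theorem 2.2 to
$$C=\prod_{\mu_i>0}C_i,\qquad D=\prod_{\mu_i<0}C_i,$$
with $\varepsilon/\max_i|\mu_i|$ in place of $\varepsilon$; an empty product is a point. Let $\bar z$ be the resulting point. Testing a deviation of player $i$ alone shows that the $i$-th term of $f(\bar z,z')$ is at least $-\varepsilon\|z_i'-\bar z_i\|$. Summing over $i$ gives (i).

(ii)⇒(iii). Suppose that (iii) fails, so that some $C_i$ is noncompact. We distinguish two cases.

*Case 1.* $\dim V\ge2$. The coordinate functionals span $V^*$, and the $i$-th is nonzero. So for some $j$, the $i$-th and $j$-th are linearly independent on $V$. Choose $\beta,\beta'\in V$ with $(\beta_i,\beta_j)=(1,0)$ and $(\beta'_i,\beta'_j)=(0,1)$. Let $\psi,\psi'$ be the two costs given by Theorem 3.1 for $C_i\times C_j$. The game with cost vector
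$$\psi(z_i,z_j)\,\beta+\psi'(z_i,z_j)\,\beta'$$
is of type $V$. Deviations of players $i$ and $j$ show that it violates (ii).

*Case 2.* $V=\mathbb R\mu$. Then there are noncompact $C_i$ and $C_j$ with $\mu_i>0>\mu_j$. Let $\varphi$ be given by Theorem 3.2 for $C_i\times C_j$. The game with cost vector $\varphi(z_i,z_j)\mu$ violates (ii).

Under the superreflexivity assumption, both counterexamples can be taken of class $C^{1,1}$, which proves the last assertion. ∎

**Corollary 4.1.** *Let $N\ge2$ and let the $C_i$ be as in Theorem 4.1. Statement* (i) *of that theorem holds*

(a) *for games of common interest, with no compactness assumption;*

(b) *for two-person zero-sum games, if and only if at least one of the two sets is compact;*

(c) *for zero-sum games with $N\ge3$, and for general games, if and only if all the sets are compact.*

**Remark 4.1.** The assertion about $C^{1,1}$ costs needs some hypothesis on the spaces. Let every $C_i$ be the unit ball of $c_0$, so that $Z$ is the unit ball of $c_0^N\cong c_0$. By a theorem of Hájek [14], the derivative of a $C^{1,1}$ function on $c_0$ maps this ball into a compact subset of $\ell^1$. The $\ell^1$-tails of the derivatives of the costs beyond the first $n$ coordinates therefore tend to zero uniformly on $Z$. Solve (EP) for (1.1), by Ky Fan's inequality, on the strategies supported in those coordinates. The solutions are first-order $\varepsilon_n$-equilibria of the whole game, with $\varepsilon_n\to0$. Hence every $C^{1,1}$ game on these noncompact sets has approximate first-order equilibria. We do not determine the classification for $C^{1,1}$ costs in arbitrary Banach spaces.
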